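\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithmic,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ab}{\bm A}
\newcommand{\Db}{\bm D}
\newcommand{\Hb}{\bm H}
\newcommand{\Ib}{\bm I}
\newcommand{\Wb}{\bm W}
\newcommand{\bb}{\bm b}
\newcommand{\pb}{\bm p}
\newcommand{\qb}{\bm q}
\newcommand{\rb}{\bm r}
\newcommand{\sg}{\bm s}
\newcommand{\tb}{\bm t}
\newcommand{\vb}{\bm v}
\newcommand{\xb}{\bm x}
\newcommand{\zb}{\bm z}
\newcommand{\xbar}{\overline{\xb}}
\newcommand{\XC}{\mathcal X}
\newcommand{\KC}{\mathcal K}
\newcommand{\dist}{\mathsf{dist}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Short Convergence Proof for the Primal-Dual Frank-Wolfe Image Reconstruction Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
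We give a short, self-contained proof of the convergence theorem that Ongie, Murthy, Balzano and Fessler state for their primal-dual Frank-Wolfe algorithm. Both dual updates are running averages of subgradients, so one scalar recursion controls them both. A second scalar recursion drives the distance to the solution set to zero. The proof needs no duality theory and quotes no convergence theorem. We also show that the assumption of bounded iterates can be dropped and that over-relaxation can be allowed. One index in the published step-size condition has to be corrected: the printed version is true for non-increasing primal step-sizes, but false in general.
\end{abstract}

\section{Introduction}
The primal-dual Frank-Wolfe (PDFW) algorithm of Ongie \emph{et al.}~\cite{ongie} solves sparsity regularized least squares problems without storing the large dual variable of the regularizer. Their main theorem says that bounded iterates approach the solution set under suitable step-size conditions. They omit the proof, but indicate that it follows Bonettini and Ruggiero~\cite{br} in reducing the algorithm to an $\epsilon$-subgradient method. That route calls for error estimates for a proximal step and a Frank-Wolfe step, followed by a general convergence theorem such as those of~\cite{lps}. We know of no other proof, and of no complete one in print.

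This paper gives a direct proof from the subgradient inequality and compactness. It rests on two observations. First, the proximal step and the Frank-Wolfe step are the same operation when viewed in the image domain, and the step-size conditions of~\cite{ongie} are what results from unrolling the error recursion of that operation. Second, on a compact set the cost grows quadratically away from its minimizers, up to an arbitrarily small slack. This turns the usual distance estimate into a contraction. The whole proof occupies Sections~\ref{sec:dual} to~\ref{sec:conv}.

Finally, Section~\ref{sec:ext} contains two supplements on which the proof does not depend. One removes the boundedness assumption and covers over-relaxation, a case left open in~\cite{ongie}. The other deals with a misprinted index in the original statement.

\section{Problem Formulation}\label{sec:prob}
The cost function is $f=f_1+f_2$, where
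\begin{equation}\label{eq:cost}
f_1(\xb)=\tfrac12\|\Ab\xb-\bb\|_{\Wb}^2,\qquad f_2(\xb)=\lambda\|\Db\xb\|_1 .
\end{equation}
Here $\Ab\in\R^{m\times n}$, $\Db\in\R^{N\times n}$, $\bb\in\R^m$, $\lambda>0$, and $\|\bm u\|_{\Wb}^2=\bm u^T\Wb\bm u$ with $\Wb$ diagonal and positive definite. Both terms are convex and non-negative, with subgradients
\[
\sg_1(\xb)=\Ab^T\Wb(\Ab\xb-\bb),\quad
\sg_2(\xb)=\lambda\Db^T\mathrm{sign}(\Db\xb),
\]
where $\mathrm{sign}$ acts entrywise and $\mathrm{sign}(0)=0$.

The cost is invariant under translation by $\KC=\ker\Ab\cap\ker\Db$. Its sublevel sets in $\KC^\perp$ are bounded, because $\|\Ab\xb\|_{\Wb}+\|\Db\xb\|_1$ is a norm there. Hence $f$ attains its minimum $f^*$ on a non-empty closed set $\XC^*$. We write $d(\xb)=\dist(\xb,\XC^*)$ for the Euclidean distance to this set.

\begin{algorithm}
\caption{PDFW \cite{ongie}}\label{alg}
\begin{algorithmic}
\STATE Given $\xb^{(0)}=\xbar^{(0)}\in\R^n$, $\zb^{(0)}=0$, $\tb^{(0)}=0$,
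\STATE and $\tau_k>0$, $\sigma_k>0$, $\alpha_k\in[0,1]$, $\theta\in[0,1]$.
\FOR{$k=0,1,2,\dots$}
\STATE $\beta_k=\sigma_k/(1+\sigma_k)$
\STATE $\tb^{(k+1)}=(1-\beta_k)\tb^{(k)}+\beta_k\Wb(\Ab\xbar^{(k)}-\bb)$
\STATE $\zb^{(k+1)}=(1-\alpha_k)\zb^{(k)}+\alpha_k\lambda\Db^T\mathrm{sign}(\Db\xbar^{(k)})$
\STATE $\xb^{(k+1)}=\xb^{(k)}-\tau_k(\Ab^T\tb^{(k+1)}+\zb^{(k+1)})$
\STATE $\xbar^{(k+1)}=\xb^{(k+1)}+\theta(\xb^{(k+1)}-\xb^{(k)})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} restates PDFW. For a sequence $\gamma$ in $[0,1]$, put
\[
a_k(\gamma)=\sum_{j=1}^k\tau_{j-1}\prod_{i=j}^k(1-\gamma_i).
\]
The step-size conditions are
\begin{equation}\label{eq:steps}
\tau_k\to0,\quad \sum_k\tau_k=\infty,\quad a_k(\alpha)\to0,\quad a_k(\beta)\to0 .
\end{equation}
The factors in $a_k(\beta)$ are $1/(1+\sigma_i)$. In~\cite{ongie} they are printed as $1/(1+\sigma_k)$, inside a product over $i$. Section~\ref{sec:index} shows that the correction is needed.

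\section{Convergence of the PDFW Algorithm}\label{sec:main}
In this section $\theta=0$, the iterates $\xb^{(k)}$ are bounded, and \eqref{eq:steps} holds.

\subsection{Dual updates}\label{sec:dual}
Let $(h,\sg,\vb,\gamma)$ stand for either $(f_1,\sg_1,\Ab^T\tb,\beta)$ or $(f_2,\sg_2,\zb,\alpha)$. In both cases $\vb^{(0)}=0$ and
\begin{equation}\label{eq:avg}
\vb^{(k+1)}=(1-\gamma_k)\vb^{(k)}+\gamma_k\,\sg(\xb^{(k)}).
\end{equation}
Let $G$ bound $\|\sg(\xb^{(k)})\|$ in both cases and for all $k$. Then $\|\vb^{(k)}\|\le G$, and so $\|\xb^{(k+1)}-\xb^{(k)}\|\le2G\tau_k$.

Fix any $\pb\in\R^n$ and define
\[
e_k=h(\xb^{(k)})-h(\pb)-\langle\vb^{(k+1)},\xb^{(k)}-\pb\rangle .
\]
This expression would be non-positive with the subgradient $\sg(\xb^{(k)})$ in place of $\vb^{(k+1)}$. So \eqref{eq:avg} gives
\[
e_k\le(1-\gamma_k)\big[h(\xb^{(k)})-h(\pb)-\langle\vb^{(k)},\xb^{(k)}-\pb\rangle\big].
\]
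In particular $e_0\le f(\xb^{(0)})$, since $0\le h\le f$. For $k\ge1$ the bracket equals $e_{k-1}$ plus
\begin{multline*}
h(\xb^{(k)})-h(\xb^{(k-1)})-\langle\vb^{(k)},\xb^{(k)}-\xb^{(k-1)}\rangle\\
\le\langle\sg(\xb^{(k)})-\vb^{(k)},\xb^{(k)}-\xb^{(k-1)}\rangle\le4G^2\tau_{k-1}.
\end{multline*}
This proves the first recursion:
\begin{equation}\label{eq:rec1}
e_k\le(1-\gamma_k)(e_{k-1}+4G^2\tau_{k-1}).
\end{equation}
Unrolling it, we get for $k\ge1$
\begin{equation}\label{eq:err}
e_k\le f(\xb^{(0)})\prod_{i=1}^k(1-\gamma_i)+4G^2a_k(\gamma)\le C\,a_k(\gamma),
\end{equation}
with $C=f(\xb^{(0)})/\tau_0+4G^2$, because $\tau_0$ times the product is the first term of $a_k(\gamma)$.

\subsection{Primal update}
The primal step is $-\tau_k$ times the sum of the two vectors $\vb^{(k+1)}$. Expand the square and apply \eqref{eq:err} to each of them. For all $\pb\in\R^n$ and $k\ge1$ this gives
\begin{multline}\label{eq:desc}
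\|\xb^{(k+1)}-\pb\|^2\le\|\xb^{(k)}-\pb\|^2\\
-2\tau_k\big(f(\xb^{(k)})-f(\pb)-\epsilon_k\big),
\end{multline}
where $\epsilon_k=Ca_k(\alpha)+Ca_k(\beta)+2G^2\tau_k$ does not depend on $\pb$ and tends to $0$.

\subsection{Convergence}\label{sec:conv}
\begin{thm}[{stated in \cite[Theorem 1]{ongie}}]\label{thm:main}
Run Algorithm~\ref{alg} with $\theta=0$ and step-sizes obeying \eqref{eq:steps}. If $\{\xb^{(k)}\}$ is bounded, then $\dist(\xb^{(k)},\XC^*)\to0$. Thus $\xb^{(k)}\to\xb^*$ when $\XC^*=\{\xb^*\}$.
\end{thm}
\begin{proof}
Let $B$ be a compact set containing the iterates, and fix $\delta>0$. On the compact set $\{\xb\in B:d(\xb)^2\ge\delta\}$ the function $(f-f^*)/d^2$ is continuous and positive, so it is at least some $\mu>0$. Therefore
\begin{equation}\label{eq:growth}
f(\xb)-f^*\ge\mu\big(d(\xb)^2-\delta\big)\quad\text{for all }\xb\in B,
\end{equation}
the right side being negative on the rest of $B$.

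Write $d_k=d(\xb^{(k)})$, and let $\pb$ in \eqref{eq:desc} be a point of $\XC^*$ nearest to $\xb^{(k)}$. For all large $k$ we have $\epsilon_k\le\mu\delta$ and $2\mu\tau_k\le1$. Then \eqref{eq:desc} and \eqref{eq:growth} give the second recursion:
\begin{equation}\label{eq:rec2}
d_{k+1}^2-2\delta\le(1-2\mu\tau_k)(d_k^2-2\delta).
\end{equation}
The factors $1-2\mu\tau_k$ are non-negative, and their product tends to $0$ because $\sum_k\tau_k=\infty$. Hence $\limsup_kd_k^2\le2\delta$. Since $\delta$ was arbitrary, $d_k\to0$.
\end{proof}

\subsection{Connections to $\epsilon$-subgradient and bundle methods}
The closest earlier work is~\cite{br}, which analyzes a primal-dual scheme as an $\epsilon$-subgradient method. Applying that view to PDFW is the idea of~\cite{ongie}. Our bound \eqref{eq:err} is an $\epsilon$-subgradient inequality, and \eqref{eq:desc} is its standard consequence. The proof is simpler in how it reaches \eqref{eq:desc} and in how it concludes from there.

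In the primal-dual approach, the error $\epsilon$ is identified through convex conjugates and then estimated from the particular dual step. PDFW has two kinds of dual step. Here \eqref{eq:rec1} treats both at once, and no conjugate, proximal map or dual variable in $\R^N$ appears.

After \eqref{eq:desc} one would invoke an $\epsilon$-subgradient theorem for divergent series step-sizes~\cite{lps}. The customary proof of such a theorem has two stages. It shows that the iterates keep returning to a near-optimal sublevel set, and then confines them between returns by an induction with two cases. The single inequality \eqref{eq:rec2} replaces both stages, and allows $\XC^*$ to be unbounded. The quasi-Fej\'er argument of~\cite[Theorem~2.1]{bbr} is not a substitute, as it needs $\sum\tau_k^2<\infty$ and $\sum\tau_k\epsilon_k<\infty$.

The individual tools have precedents. Recursion \eqref{eq:rec1} is a form of the update for the aggregate linearization error in bundle methods~\cite{kiwiel}. Averaged directions as in \eqref{eq:avg} go back at least to~\cite{gupal,rusz87}. In~\cite{rusz19} one such average, with weights proportional to $\tau_k$, is analyzed for non-convex costs through a differential inclusion. Contraction of the squared distance under true quadratic growth is also standard; see, \emph{e.g.},~\cite{li}. The slack $\delta$ in \eqref{eq:growth} lets us use it without proving an error bound.

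\section{Extensions}\label{sec:ext}
Both supplements use a classical fact about sequences (\emph{cf.}~\cite[Section 2.2]{polyak}).
\begin{lem}\label{lem}
Let $\gamma_k\in[0,1]$ satisfy $\prod_{i=j}^\infty(1-\gamma_i)=0$ for every $j\ge1$. If $0\le u_k\le(1-\gamma_k)u_{k-1}+\gamma_kw_k$ and $w_k\to0$, then $u_k\to0$.
\end{lem}
\begin{proof}
For $\delta>0$ and all large $k$ we have $u_k-\delta\le(1-\gamma_k)(u_{k-1}-\delta)$. Hence $\limsup_ku_k\le\delta$.
\end{proof}

\subsection{Boundedness and over-relaxation}
\begin{thm}\label{thm:ext}
Run Algorithm~\ref{alg} with any $\theta\in[0,1]$ and step-sizes obeying \eqref{eq:steps}. Then $\{\xb^{(k)}\}$ is bounded and $\dist(\xb^{(k)},\XC^*)\to0$.
\end{thm}
\begin{proof}
For $\gamma\in\{\alpha,\beta\}$, define $c_k=c_k(\gamma)$ by $c_0=1$ and $c_k=(1-\gamma_k)c_{k-1}+\tau_{k-1}$. The sequence $a_k=a_k(\gamma)$ satisfies $a_0=0$ and
\begin{equation}\label{eq:arec}
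a_k=(1-\gamma_k)(a_{k-1}+\tau_{k-1}).
\end{equation}
Also $\prod_{i=j}^k(1-\gamma_i)\le a_k/\tau_{j-1}\to0$ for each $j\ge1$. Lemma~\ref{lem}, with $u_k=c_k-a_k$ and $w_k=\tau_{k-1}$, shows that $c_k\to0$.

\emph{Step 1: the subgradients are bounded.} Some $Z>0$ bounds $\|\sg_2\|$ on $\R^n$, and hence bounds $\|\zb^{(k)}\|$. To bound $\sg_1$ along the iterates we may assume $\Ab\ne0$. Let $\nu$ be the least positive eigenvalue of $\Hb=\Ab^T\Wb\Ab$. The vectors $\rb^{(k)}=\sg_1(\xb^{(k)})$ lie in $\mathrm{range}(\Ab^T)=\mathrm{range}(\Hb)$. Put $\rb^{(-1)}=\rb^{(0)}$ and
\[
M_k=\max\{2\|\Hb\|Z/\nu,\ \|\rb^{(0)}\|,\dots,\|\rb^{(k)}\|\}\ge Z .
\]
As $\sg_1$ is affine, $\sg_1(\xbar^{(k)})=\rb^{(k)}+\theta(\rb^{(k)}-\rb^{(k-1)})$, which has norm at most $3M_k$. It follows that $\|\Ab^T\tb^{(k+1)}\|\le3M_k$ and $\|\rb^{(k+1)}-\rb^{(k)}\|\le4\|\Hb\|\tau_kM_k$.

The lag $\qb^{(k)}=\Ab^T\tb^{(k+1)}-\rb^{(k)}$ satisfies $\|\qb^{(0)}\|\le M_0$ and
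\[
\qb^{(k)}=(1-\beta_k)\qb^{(k-1)}+(\theta\beta_k+\beta_k-1)(\rb^{(k)}-\rb^{(k-1)}).
\]
The last coefficient lies in $[-1,1]$, so by induction $\|\qb^{(k)}\|\le(1+4\|\Hb\|)\,c_k(\beta)M_k$. The primal update gives
\[
\rb^{(k+1)}=(\Ib-\tau_k\Hb)\rb^{(k)}-\tau_k\Hb\qb^{(k)}-\tau_k\Hb\zb^{(k+1)} .
\]
For large $k$, the three terms have norms at most $(1-\nu\tau_k)M_k$, $\nu\tau_kM_k/2$ and $\nu\tau_kM_k/2$. So $M_k$ is eventually constant. Thus one constant $G$ bounds $\|\sg_1\|$ and $\|\sg_2\|$ at all the points $\xb^{(k)}$ and $\xbar^{(k)}$.

\emph{Step 2: inequality \eqref{eq:desc} still holds.} Repeat Section~\ref{sec:dual} with $\sg(\xbar^{(k)})$ in \eqref{eq:avg}. The bound on $e_0$ is unchanged. For $k\ge1$, the term that was discarded as non-positive is now $\gamma_k$ times
\begin{align*}
&h(\xb^{(k)})-h(\pb)-\langle\sg(\xbar^{(k)}),\xb^{(k)}-\pb\rangle\\
&\quad\le h(\xb^{(k)})-h(\xbar^{(k)})-\langle\sg(\xbar^{(k)}),\xb^{(k)}-\xbar^{(k)}\rangle\\
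&\quad\le\langle\sg(\xb^{(k)})-\sg(\xbar^{(k)}),\xb^{(k)}-\xbar^{(k)}\rangle\le4G^2\tau_{k-1}.
\end{align*}
Hence $e_k\le(1-\gamma_k)e_{k-1}+4G^2\tau_{k-1}$, and so $e_k\le(f(\xb^{(0)})+4G^2)\,c_k(\gamma)$. This yields \eqref{eq:desc} with a new sequence $\epsilon_k\to0$, again independent of $\pb$.

\emph{Step 3: the iterates are bounded.} Every primal step lies in $\mathrm{range}(\Ab^T)+\mathrm{range}(\Db^T)=\KC^\perp$. By Section~\ref{sec:prob}, the set $S=\{\xb\in\xb^{(0)}+\KC^\perp:f(\xb)\le f^*+1\}$ is bounded. Fix $\pb\in\XC^*$ and let $k$ be so large that $\epsilon_k\le1$ and $\tau_k\le1$. If $\xb^{(k)}\in S$, then $\xb^{(k+1)}$ is within $2G$ of $S$. Otherwise $\|\xb^{(k+1)}-\pb\|\le\|\xb^{(k)}-\pb\|$ by \eqref{eq:desc}. So the iterates are bounded.

The proof of Theorem~\ref{thm:main} used only boundedness, \eqref{eq:steps} and \eqref{eq:desc}, so it now applies unchanged.
\end{proof}

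\subsection{The printed step-size condition}\label{sec:index}
Read literally, the last condition in \cite[Theorem~1]{ongie} is
\begin{equation}\label{eq:printed}
\tilde a_k:=\sum_{j=1}^k\tau_{j-1}(1+\sigma_k)^{-(k-j+1)}\to0 .
\end{equation}
\begin{prop}
Assume the first three conditions in \eqref{eq:steps}.
(a) If $\{\sigma_k\}$ or $\{\tau_k\}$ is non-increasing, then \eqref{eq:printed} implies $a_k(\beta)\to0$, so Theorems~\ref{thm:main} and~\ref{thm:ext} apply.
(b) For general step-sizes, Theorem~\ref{thm:main} is false with \eqref{eq:printed} in place of $a_k(\beta)\to0$.
\end{prop}
\begin{proof}
(a) If $\{\sigma_k\}$ is non-increasing, then $a_k(\beta)\le\tilde a_k$. If $\{\tau_k\}$ is non-increasing, then
\[
\tilde a_k\ge\tau_0(1+\sigma_k)^{-k},\qquad
\tilde a_k\ge\frac{\tau_{k-1}}{\sigma_k}\big(1-(1+\sigma_k)^{-k}\big).
\]
Together these force $w_k:=\tau_{k-1}/\sigma_k\to0$. So $\sum_k\sigma_k=\infty$, and $\prod_{i\ge j}(1-\beta_i)=0$ for all $j$. By \eqref{eq:arec}, $a_k(\beta)=(1-\beta_k)a_{k-1}(\beta)+\beta_kw_k$. Now apply Lemma~\ref{lem}.

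(b) Take $n=m=1$, $\Ab=\Wb=1$, $\bb=0$, $\Db=0$, $\alpha_k=1$ and $x^{(0)}=1$. Then $\XC^*=\{0\}$, and the iteration is
\[
t\leftarrow(1-\beta_k)t+\beta_kx,\qquad x\leftarrow x-\tau_kt .
\]
Group the iterations into stages $\ell=1,2,\dots$. In stage $\ell$ put $\eta=\eta_\ell=2^{-\ell-\ell_0}$ and $J=2/\eta$, where $\ell_0$ is a large integer. The stage consists of blocks $i=0,\dots,J$, and block $i$ has $L_i$ iterations with $\tau_k=\eta/L_i$. Set $\sigma_k=1/\eta$ in block $0$, and $\sigma_k=\eta^2/L_i$ in block $i\ge1$. Take $L_J=1$, and choose $L_{J-1},\dots,L_0$ in turn so large that
\[
3\ell\,(1+\eta^2/L_i)^{-L_{i-1}}\le\eta\qquad(1\le i\le J).
\]
The $\tau_k$ in a stage are at most $\eta$ and sum to $2+\eta\le3$. Hence $\tau_k\to0$ and $\sum_k\tau_k=\infty$. For $k$ in block $0$, a geometric series gives $\tilde a_k\le1/\sigma_k=\eta$. For $k$ in block $i\ge1$, the step-sizes of blocks $i-1$ and $i$ contribute at most $2\eta$ to $\tilde a_k$. All earlier ones contribute at most $\eta$, by the choice of $L_{i-1}$. So \eqref{eq:printed} holds.

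Let $\xi_\ell$ and $\rho_\ell$ be the values of $x$ and $\max(|x|,|t|)$ at the start of stage $\ell$. An iteration multiplies $\max(|x|,|t|)$ by at most $1+\tau_k$, so this maximum is at most $\exp(3)\rho_\ell$ throughout the stage. All implied constants below are absolute. In block $0$ we have $\sum\tau_k=\eta$ and $1-\beta_k\le\eta$, so at its end both $x$ and $t$ equal $\xi_\ell+O(\eta\rho_\ell)$. Over the remaining blocks $\sum\beta_k\le2\eta$ and $\sum\tau_k=2$. So $t$ stays at $\xi_\ell+O(\eta\rho_\ell)$, and $x$ ends at $-\xi_\ell+O(\eta\rho_\ell)$. For an absolute constant $C'$, therefore,
\[
\rho_{\ell+1}\le(1+C'\eta_\ell)\rho_\ell,\qquad
|\xi_{\ell+1}|\ge|\xi_\ell|-C'\eta_\ell\rho_\ell .
\]
Since $\xi_1=\rho_1=1$ and $\sum_\ell\eta_\ell=2^{-\ell_0}$, a large $\ell_0$ gives $\rho_\ell\le2$ and $|\xi_\ell|\ge\frac12$ for all $\ell$. The iterates are bounded but do not tend to $0$.
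\end{proof}

\section{Conclusion}
Convergence of PDFW follows from two scalar recursions: \eqref{eq:rec1} for the error of an averaged subgradient, and \eqref{eq:rec2} for the distance to the solution set. The same step-size conditions also force the iterates to be bounded and permit any $\theta\in[0,1]$. The argument needs $\tau_k\to0$, so it does not settle the constant step-size question also raised in~\cite{ongie}.

\end{document}
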